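\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PQ}{P_{\mathcal Q}}
\DeclareMathOperator{\clip}{clip}

\title{Layered Random Languages Cross a Dense Set of\\ Phase Transitions Before They Freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which tokens of a random language can be predicted? We answer this question for the Bayes-optimal predictor of the layered Random Language Model, in the limit of large vocabulary size $V$. The rules of this grammar freeze at sparsity $\beta=2$. We prove that, on the way there, the language crosses a phase transition at every rational value of $\beta^2$ between $2$ and $4$. The optimal next-token accuracy, averaged over positions, is zero up to $\beta=\sqrt2$ and then climbs to $1/2$ entirely by jumps, along an explicit devil's staircase. The entropy of a randomly masked sentence has a kink at each of these points, for every masking rate in $(0,1)$, although the optimal next-token loss is linear in $\beta^2$ across the interval. These limits hold when $V$ and the depth diverge at arbitrary relative rates. They rest on a piecewise-linear recursion that gives, at fixed depth, the log-probability of any token in any context up to an error of order one.
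\end{abstract}

\begin{table}[h!]\centering
\begin{tabular}{lccccccc}
\toprule
$\beta^2$ & $5/2$ & $8/3$ & $14/5$ & $3$ & $16/5$ & $10/3$ & $7/2$\\
\midrule
accuracy just below & $1/30$ & $1/14$ & $9/62$ & $1/6$ & $21/62$ & $5/14$ & $13/30$\\
accuracy just above & $1/15$ & $1/7$ & $5/31$ & $1/3$ & $11/31$ & $3/7$ & $7/15$\\
\bottomrule
\end{tabular}
\caption{\label{tab:main}\textbf{The seven largest jumps of the optimal next-token accuracy,} in the limit of large vocabulary and depth. At $\beta^2=2+2p/q$, with $0<p/q<1$ in lowest terms, the accuracy jumps by $1/(2^{q+1}-2)$ (Theorem~\ref{thm:acc}).}
\end{table}

\section{Introduction}

The Random Language Model (RLM) was introduced to understand how structure appears in text as the rules of a grammar become more selective~\cite{degiuli2019}. Whether this happens through a phase transition was at first disputed~\cite{nakaishi2022}. A mapping to the random energy model~\cite{derrida1981} has since produced a phase diagram at large vocabulary size $V$~\cite{giorlandino2026,degiuli2026}. In terms of the sparsity $\beta$, the diagram of~\cite{giorlandino2026} has three transitions: in the correlations of siblings at $\beta=1/\sqrt2$, in the marginals at $\beta=1$, and the freezing of the rules at $\beta=2$.

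Hernandez Moreno and Cagnetta~\cite{hernandez2026} use a layered RLM as a benchmark for transformers. They predict the last of four tokens and compare the loss with two conditional entropies, computed for each sampled grammar. A language model, however, has to predict every token of a long sentence. We ask what fraction of these tokens can be guessed correctly by a predictor that knows the grammar, and how this fraction depends on $\beta$.

\paragraph{Our Contributions.}
We work with the model of~\cite{hernandez2026}: a complete binary tree of depth $L$, with one rule tensor shared by all levels. All results are for $V\to\infty$.
\begin{itemize}
\item \textbf{Every conditional probability follows from one recursion.} At fixed depth, it gives the log-probability of any token given any set of tokens, up to an error bounded in probability. It needs only that the rule distributions be i.i.d.\ and exchangeable (Sec.~\ref{sec:rec}).
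\item \textbf{There is a transition at every rational $\beta^2\in[2,4)$.} As $V,L\to\infty$ at any relative rate, the normalised entropy of a randomly masked sentence converges to a function with a kink at each of these points (Sec.~\ref{sec:ent}).
\item \textbf{The optimal accuracy is a devil's staircase.} In the same limit we compute it for all $\beta<2$, together with the critical window of each jump. For $\beta>2$, taking $V\to\infty$ before $L\to\infty$, it is continuous and goes from $1/2$ to $1$ (Sec.~\ref{sec:acc}).
\end{itemize}

The closest earlier calculations concern the Random Hierarchy Model, whose rules are equiprobable, unambiguous and drawn afresh at each level. They count the candidates for the last token~\cite{cagnetta2024,parley2026}, or average belief propagation over the rules~\cite{sclocchi2025}. Our recursion is a rigorous version of such counting for arbitrary contexts, and for rules that are heavy-tailed, ambiguous and shared. The first of our transitions, $\beta=\sqrt2$, appears in~\cite{giorlandino2026} as the point where the law of large numbers fails for a sum over parents. To our knowledge, the others are new.

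\section{Random Language Model (RLM)}

\textbf{Data-Generating Process.}
The nodes of the tree are the binary words $v$ of length at most $L$, and the children of $v$ are $v0$ and $v1$. Each node carries a symbol $Z_v\in\{1,\dots,V\}$. The root symbol $Z_\varnothing$ is uniform, and a node with symbol $a$ draws the symbols of its children from
\begin{equation}
\Q_a(b,c)\coloneqq\frac{e^{\beta\mathcal E_{abc}}}{\sum_{b',c'}e^{\beta\mathcal E_{ab'c'}}},\qquad \mathcal E_{abc}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\ln V).
\end{equation}
We call $\Q_a$ a \emph{row} and $Z=(Z_v)$ a \emph{derivation}. The tokens are the symbols $X_t=Z_t$ of the $2^L$ leaves, read in lexicographic order. We write $\PQ$, $E_\Q$ and $H_\Q$ for probabilities, expectations and entropies at fixed grammar, while $\PP$ and $\E$ also average over the grammar. An expression such as $\PQ(X_t\mid X_S)$ is evaluated at the sampled symbols. The symbol $O_P(1)$ denotes a quantity bounded in probability under $\PP$ as $V\to\infty$.

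\textbf{Cost of a rule.}
The cost of the rule used at an internal node $v$ is
\begin{equation}
\xi_v\coloneqq-\frac{\ln\Q_{Z_v}(Z_{v0},Z_{v1})}{\ln V}\ge0,
\end{equation}
and $\xi$ denotes a variable with the law of $\xi_\varnothing$. In the RLM, $\xi$ converges in probability to
\begin{equation}
m\coloneqq(2-\beta^2/2)_+,
\end{equation}
so a symbol has about $V^m$ effective rules (App.~\ref{app:pre}). We also set $\gamma\coloneqq1-m$. The interval $\sqrt2<\beta<2$ corresponds to $0<m<1$, where $\gamma=\beta^2/2-1$.

More generally, an ensemble of grammars is \emph{exchangeable} if its rows are i.i.d.\ and the law of a row is invariant under permutations of the $V^2$ pairs. This law may depend on $V$ in any way.

\section{Probability of a token in an arbitrary context}
\label{sec:rec}

\textbf{Recursion.}
Let $S$ be a set of observed leaves and $\clip(x)\coloneqq\min(1,\max(0,x))$. Set $i_t=\mathbf 1\{t\in S\}$ at the leaves and $h_\varnothing=1$ at the root. For a node $v$ with children $w$ and $\bar w$, in either order, define
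\begin{equation}\label{eq:rec}
i_v\coloneqq\clip(i_w+i_{\bar w}-\xi_v),\qquad h_w\coloneqq\clip(h_v+\xi_v-i_{\bar w}).
\end{equation}
Informally, a fraction $V^{-i_v}$ of the symbols fit the tokens observed below $v$, and $V^{h_v}$ symbols fit the tokens observed elsewhere. Finally, let
\begin{equation}\label{eq:r}
r(S)\coloneqq|S|-\sum_{v\text{ internal}}(i_{v0}+i_{v1}-\xi_v-1)_+ .
\end{equation}

\begin{theorem}\label{thm:rec}
Fix $L$ and $S$. In any exchangeable ensemble, as $V\to\infty$:
\begin{enumerate}
\item[(a)] $-\ln\PQ(X_S)=r(S)\ln V+O_P(1)$, and $r(S)$ is a concave function of the costs.
\item[(b)] For every leaf $t\notin S$, $\;-\ln\PQ(X_t\mid X_S)=h_t\ln V+O_P(1)$.
\item[(c)] If $w$ has parent $v$ and sibling $\bar w$, and the subtree of $w$ contains no leaf of $S$, then
\[1-\PQ(Z_w\mid X_S)=O_P(1)\,V^{h_v+\xi_v-i_{\bar w}}.\]
\end{enumerate}
Parts (b) and (c) also hold with $Z_\varnothing$ added to the context, provided one sets $h_\varnothing=0$.
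\end{theorem}

The proof is in App.~\ref{app:rec}. It separates the true derivation from its competitors, as in the analysis of random codes~\cite{mezard2009}, and identifies $r(S)$ with the length of the shortest description of $X_S$ by symbols and rules. The resulting minimisation is similar to the minimal-cut formula for random tensor networks~\cite{hayden2016}.

\textbf{Entropy floors at $L=2$.}
A variable with at most $V^k$ values has surprisal above $k\ln V+x$ with probability at most $e^{-x}$. Surprisals divided by $\ln V$ are thus uniformly integrable. In the RLM, the entropies $H_\Q(X_S)$ and $H_\Q(X_t\mid X_S)$, divided by $\ln V$, therefore converge in probability to $r(S)$ and $h_t$ evaluated at $\xi_v\equiv m$. For the two floors of~\cite{hernandez2026}, with tokens numbered $1$ to $4$, this gives
\begin{equation}
\frac{H_\Q(X_4\mid X_3)}{\ln V}\to\clip(m),\qquad\frac{H_\Q(X_4\mid X_1,X_2,X_3)}{\ln V}\to\clip(2m-1).
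\end{equation}
By part (c), the fourth token is asymptotically determined by its context as soon as $\beta>\sqrt3$, before the rules freeze. Deeper trees have more thresholds of this kind.

\section{Phase transitions in the entropy}
\label{sec:ent}

\textbf{Task.}
Each leaf is kept in $S$ independently with probability $\rho$, and the others are masked. We consider
\begin{equation}
\sigma_{V,L}\coloneqq\frac{\E_S\,H_\Q(X_S)}{2^L\ln V}.
\end{equation}
Since $\PQ(X_S)$ is the partition function of the hidden symbols, this is the free energy of the parsing problem. At $\rho=1$ it is the optimal next-token loss, averaged over positions and divided by $\ln V$.

\begin{theorem}\label{thm:ent}
Fix $0\le\beta<2$ and $0<\rho\le1$, and let $V,L\to\infty$ at arbitrary relative rates. Then $\sigma_{V,L}$ converges in probability to a concave function $\sigma_\rho(m)$. For complete sentences, $\sigma_1(m)=\min(m,1)$. For every $0<\rho<1$, the left and right derivatives of $\sigma_\rho$ differ at every rational $m\in(0,1]$, that is, at every rational $\beta^2\in[2,4)$.
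\end{theorem}

\textbf{Origin of the rationals.}
Some patterns of observed tokens admit two competing descriptions, one of which uses $q$ more rules and spells out $p$ fewer symbols. Their lengths cross when $qm=p$. In App.~\ref{app:ent} we construct such a pattern for every fraction $p/q$, and show that its kink cannot be cancelled by the rest of the sentence. A random mask contains every finite pattern with positive density.

\section{Next-token accuracy}
\label{sec:acc}

\textbf{Task.}
No tokens are masked now, and the predictor guesses each token from all the preceding ones. Its optimal accuracy is
\begin{equation}
A_{V,L}\coloneqq2^{-L}\sum_tE_\Q\Big[\max_b\PQ(X_t=b\mid X_{<t})\Big].
\end{equation}
Below, fractions $p/q$ are in lowest terms and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:acc}
Let $V,L\to\infty$ at arbitrary relative rates. The following limits hold in probability.
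\begin{enumerate}
\item[(a)] For fixed $0\le\beta\le\sqrt2$, $\;A_{V,L}\to0$.
\item[(b)] For fixed $\sqrt2<\beta<2$ with $\gamma=\beta^2/2-1$ irrational,
\begin{equation}\label{eq:stair}
A_{V,L}\to A(\beta)\coloneqq\sum_{j\ge1}2^{-\lceil j/\gamma\rceil}=\frac12\sum_{0<p/q<\gamma}\frac1{2^q-1}.
\end{equation}
\item[(c)] Fix $0<p/q<1$ and $\lambda\in\mathbb R$, and put $\beta_0^2=2+2p/q$. If $\beta$ depends on $V$ so that $\gamma=p/q+\lambda/\sqrt{\ln V}$, then
\begin{equation}\label{eq:window}
A_{V,L}\to A(\beta_0^-)+\sum_{l\ge1}2^{-lq-1}\,\Phi\big(\lambda\sqrt{lq}/\beta_0\big).
\end{equation}
In particular, at $\beta=\beta_0$ the limit is the midpoint of the jump.
\end{enumerate}
\end{theorem}

Thus $A$ is strictly increasing, grows only by jumps (Table~\ref{tab:main}), and tends to $1/2$ as $\beta\uparrow2$. At its onset it has an essential singularity, $A\asymp2^{-2/(\beta^2-2)}$. The series in Eq.~\eqref{eq:stair} is a classical devil's staircase of number theory, going back to B\"ohmer~\cite{bohmer1927}.

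\textbf{Mechanism.}
When the context is a prefix, each sibling along the path to $t$ is either fully observed or not observed at all. With costs equal to $m<1$, Eq.~\eqref{eq:rec} becomes
\begin{equation}
h_{v0}=\min(1,h_v+m),\qquad h_{v1}=(h_v+m-1)_+ .
\end{equation}
The sum $h_{v0}+h_{v1}=h_v+m$ is linear in $m$, which is why the mean loss has no singularity inside the interval. The accuracy instead counts the leaves with $h_t=0$. This count changes whenever a multiple of $m$ crosses an integer. A comparable recursion with two barriers underlies the infinitely many zero-temperature transitions of random Ising chains in a field~\cite{dvp1978}.

\textbf{Sparse phase.}
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. For $\beta>2$, the Poisson--Dirichlet weights are
\begin{equation}\label{eq:pd}
\Gamma_j^{-\beta/2}\Big/\sum_l\Gamma_l^{-\beta/2},\qquad j\ge1.
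\end{equation}
Put independent copies of them on the edges leaving each vertex of an infinitely branching tree. Let $a_k(\beta)$ be the expected maximum, over paths of length $k$ from the root, of the product of the weights.

\begin{theorem}\label{thm:sparse}
For fixed $\beta>2$,
\[\lim_{L\to\infty}\lim_{V\to\infty}\E A_{V,L}=\frac12+\sum_{k\ge1}2^{-k-1}a_k(\beta).\]
This function is continuous. It tends to $1/2$ as $\beta\downarrow2$ and to $1$ as $\beta\to\infty$.
\end{theorem}

Both theorems are proved in App.~\ref{app:acc}.

\section{Conclusions}

Between $\beta=\sqrt2$ and the freezing point, the layered RLM has a dense set of large-$V$ transitions. The mean next-token loss is linear in $\beta^2$ there, while the accuracy and the entropy of masked text are singular at every rational $\beta^2$. The transitions sharpen slowly. By Eq.~\eqref{eq:window} their width is of order $1/\sqrt{\ln V}$, so we do not expect separate steps to be visible at the sizes $V\le256$ of the transformer experiments in~\cite{hernandez2026}. Our results describe the optimal predictor, and say nothing about the time a network needs to approach it.

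One open problem is the best order in which to predict the tokens. The total loss is the same in every order, but the accuracy is not. For example, let $3<\beta^2<4$ and observe only the leaves that are left children. At $\xi_v\equiv m$ every internal node has $i_v\ge1-m>m$, so $h$ falls to zero within a bounded number of levels. For large fixed $L$, Theorem~\ref{thm:rec}(c) then shows that all the other tokens are determined. An order that starts with these leaves has accuracy at least $1/2$, more than the left-to-right value. A second problem is whether the transitions survive when the tree is itself random and hidden, as in~\cite{degiuli2019}.

\appendix

\section{Rule costs and symbol marginals}
\label{app:pre}

Let $I$ be the set of internal nodes and $n=2|I|+1$ the total number of nodes. A derivation is \emph{simple} if its $n$ symbols are distinct.

\begin{lemma}\label{lem:simple}
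In an exchangeable ensemble at fixed $L$, $Z$ is simple with probability $1-O(1/V)$. Given $Z=z$ with $z$ simple, the $\xi_v$ are independent copies of $\xi$. Given the $\xi_v$ as well, the rows are independent, and every entry not used by $z$ has mean at most $2V^{-2}$. The first two claims also hold jointly for two derivations drawn independently from one grammar, with all $2n$ symbols distinct.
\end{lemma}

\begin{proof}
For simple $z$, the factors of $\PQ(z)=V^{-1}\prod_{v\in I}\Q_{z_v}(z_{v0},z_{v1})$ come from different rows. Hence $\PP(Z=z)=V^{-n}$, and $Z$ is simple with probability $\prod_{j<n}(1-j/V)$. Conditioning on $Z=z$ tilts the law of row $z_v$ by $V^2\Q_{z_v}(z_{v0},z_{v1})$ and keeps the rows independent. The cost of the distinguished entry then has the law of $\xi$. Given that entry, the other $V^2-1$ entries are exchangeable and sum to at most one. The argument for two derivations is the same.
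\end{proof}

\begin{lemma}\label{lem:cost}
In the RLM, let $\beta=\beta_V\to\beta_0<2$. Then $\sqrt{\ln V}\,(\xi-m)$ converges in law to $\mathcal N(0,\beta_0^2)$, and $\kappa\coloneqq\E V^{-\xi}=O(V^{-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
This is the standard truncation argument for the random energy model. Write a row as $W_j/\mathcal Z$, where $W_j=e^{\beta\mathcal E_j}V^{-2-\beta^2/2}$ and $\mathcal Z=\sum_jW_j$ has mean one. Define $W^*$ by $\E\phi(W^*)=\E\sum_jW_j\phi(W_j)$ for bounded $\phi$. Gaussian tilting gives $\ln W^*\sim\mathcal N(-m\ln V,\beta^2\ln V)$.

Let $\delta=V^{-m/2}$, so that $\PP(W^*>\delta)\le V^{-m^2/32}$. The sum of the terms $W_j\le\delta$ has variance at most $\delta$, and the sum of the others has mean $\PP(W^*>\delta)$. Therefore
\[\E|\mathcal Z-1|\le\sqrt\delta+2V^{-m^2/32}.\]
The weight $W$ of a rule drawn from the row is within total variation $\E|\mathcal Z-1|$ of $W^*$, and $V^{-\xi}=W/\mathcal Z$. The limit law follows, as does the bound on $\kappa\le2\delta+\PP(W>\delta)+\PP(\mathcal Z<1/2)$.
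\end{proof}

For fixed $\beta>2$ we use a known result~\cite{talagrand2003}: the entries of a row, in decreasing order, converge in law in $\ell^1$ to the weights~\eqref{eq:pd}. In particular $\xi\to0$ in probability. The same limit for $\xi$ holds at $\beta=2$, because $\E\xi$ is the mean entropy of a row divided by $\ln V$, which decreases with $\beta$.

The next lemma lets the depth grow arbitrarily fast, although the same rules are then used many times. We reveal the grammar along two walks, a method used for random Markov chains in~\cite{bcs2019}.

\begin{lemma}\label{lem:mix}
In an exchangeable ensemble with $\kappa=O(V^{-c})$, $c>0$, let $\mu_v$ be the law of $Z_v$ under $\PQ$ and $\mathbf u$ the uniform law. Then $\sup_v\|\mu_v-\mathbf u\|_1\to0$ in probability, where $v$ ranges over all finite binary words.
\end{lemma}

\begin{proof}
Let $T_0(a,b)=\sum_{b'}\Q_a(b,b')$ and $T_1(a,b)=\sum_{b'}\Q_a(b',b)$. For a word $w$, let $T_w$ be the corresponding product, so that $\mu_w=\mathbf uT_w$. Fix $w$ of length $k>1/c$. We first show that
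\begin{equation}\label{eq:frob}
\E\|T_w\|_F^2\le1+o(1).
\end{equation}
Run two walks from a common uniform symbol, independently given $\Q$. At each step a walk draws a rule and moves to the child prescribed by $w$. The left side of~\eqref{eq:frob} is $V$ times the probability that the walks have the same endpoint.

Reveal the $k$ rules of the first walk and then those of the second. Call a step a \emph{repeat} if its rule was drawn before. Call it a \emph{collision} if its rule is new but leads to a symbol already visited. Two bounds hold conditionally on the past.
\begin{itemize}
\item A new rule is uniform among the pairs not yet drawn from its row. So the step is new and leads to a prescribed symbol with probability at most $V/(V^2-2k)$, and it is a collision with probability $O(1/V)$.
\item Two draws from a row coincide with probability $\kappa$. If there has been no repeat, and $j\le2k$ rules have been drawn from the current row, their labels are irrelevant by exchangeability. The step is then a repeat with probability at most $j\kappa/(1-j^2\kappa)=O(\kappa)$.
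\end{itemize}
If the endpoints agree, one of three events occurs. The last step may be new and hit the first endpoint, which has probability at most $(1+o(1))/V$. There may be both a repeat and a collision, which has probability $O(\kappa/V)$. Otherwise there is no collision. The rules drawn then form a tree on the visited symbols, so both walks used the same $k$ rules, from distinct rows. This has probability at most $\kappa^k=o(1/V)$, which proves~\eqref{eq:frob}.

Let $J$ be the matrix with all entries $1/V$. Since $\|T_w-J\|_F^2=\|T_w\|_F^2-1$, the maximum $\varepsilon$ of $\|T_w-J\|_F$ over words of length $k$ or $k+1$ tends to zero in probability. For such a word and a probability vector $\mu$ with $\sqrt V\|\mu-\mathbf u\|_2\le1$,
\[\sqrt V\|\mu T_w-\mathbf u\|_2=\sqrt V\|\mu(T_w-J)\|_2\le2\varepsilon.\]
Suppose $\varepsilon\le1/2$. By induction, $\|\mu_v-\mathbf u\|_1\le2\varepsilon$ whenever $|v|$ is a multiple of $k$, and also when $|v|=k+1$. Stochastic matrices contract $\ell^1$, so comparing lengths $k$ and $k+1$ gives $\|\mathbf uT_e-\mathbf u\|_1\le4\varepsilon$ for $e=0,1$. Hence $\|\mu_v-\mathbf u\|_1\le(4k+2)\varepsilon$ for every $v$.
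\end{proof}

\section{Proof of the recursion (Theorem~\ref{thm:rec})}
\label{app:rec}

For $U\subseteq I$, let $N(U)$ consist of the nodes of $U$ and their children, and define
\begin{equation}\label{eq:c}
c(U)\coloneqq|S\cup N(U)|-\sum_{v\in U}(2-\xi_v)=\sum_{v\in U}\xi_v+\#\{u\in S\cup U:\ u\text{ has no parent in }U\}.
\end{equation}
This is the length of a description that uses the true rule at each node of $U$ and pays one unit for each symbol it spells out. We show that $\PQ(X_S)$ is of order $V^{-\min c}$ and then compute the minimum. In the first two steps, $S$ may also contain the root.

\paragraph{Lower bound.}
Fix $U$ and put $S'=S\cup N(U)$. Modify the process so that nodes outside $U$ draw their children uniformly. The marginal of the modified process on $S'$ is the probability distribution
\[\nu(z_{S'})=V^{-|S'|}\prod_{v\in U}V^2\Q_{z_v}(z_{v0},z_{v1}).\]
At the true derivation, $\nu(Z_{S'})=V^{-c(U)}$. For every grammar, $E_\Q[\nu(Z_{S'})/\PQ(Z_{S'})]\le1$ and $\PQ(Z_{S'})\le\PQ(X_S)$. Markov's inequality, applied to each of the finitely many $U$, gives
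\begin{equation}\label{eq:low}
V^{-\min c}=O_P(1)\,\PQ(X_S).
\end{equation}

\paragraph{Upper bound.}
Condition on $Z=z$, with $z$ simple, and on the costs. Let $\Sigma_U$ be the sum of $\PQ(z')$ over the simple derivations $z'$ that agree with $z$ on $S$ and use the same rule as $z$ exactly at the nodes of $U$.

Such a $z'$ may also use, at each node $u$ of some set $U'$, the rule that $z$ uses at a different node $\varphi(u)$. Since $z$ is simple, $z'$ then differs from $z$ at every node of $N(U')$. So $N(U')$ is disjoint from $S\cup N(U)$. For given $(U,U',\varphi)$ there are therefore at most $V^{n-|S\cup N(U)|-|N(U')|}$ choices of $z'$.

Each $z'$ uses a row at most once. Bounding the entries at $U'$ by one, Lemma~\ref{lem:simple} shows that $\PQ(z')$ has conditional mean at most
\[V^{-1}\,(2V^{-2})^{|I|-|U|-|U'|}\prod_{v\in U}V^{-\xi_v}.\]
Multiplying by the number of choices gives at most $2^{|I|}V^{-c(U)}V^{2|U'|-|N(U')|}\le2^{|I|}V^{-c(U)}$. The number of pairs $(U',\varphi)$ depends only on $L$, so
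\begin{equation}\label{eq:up}
\Sigma_U=O_P(1)\,V^{-c(U)}.
\end{equation}
It remains to account for derivations that are not simple. Their posterior probability given $(\Q,X_S)$ has unconditional mean $\PP(Z\text{ not simple})=O(1/V)$, so it is $O_P(1)/V$. Thus $\PQ(X_S)\le2\sum_U\Sigma_U$ with probability tending to one. Together with~\eqref{eq:low} and~\eqref{eq:up}, this gives
\begin{equation}\label{eq:min}
-\ln\PQ(X_S)=\min_Uc(U)\,\ln V+O_P(1).
\end{equation}

\paragraph{Upward pass.}
Let $g_v$ be the minimum of the cost~\eqref{eq:c} within the subtree of $v$, and let $f_v$ be the minimum when the unit charge for $v$ itself is waived. At a leaf, $f_t=0$ and $g_t=\mathbf 1\{t\in S\}$. According to whether $v\in U$ or not,
\[f_v=\min(\xi_v+f_{v0}+f_{v1},\ g_{v0}+g_{v1}),\qquad g_v=\min(1+\xi_v+f_{v0}+f_{v1},\ g_{v0}+g_{v1}).\]
Suppose that $g-f=i$ at both children, and put $d_v\coloneqq i_{v0}+i_{v1}-\xi_v$. Then
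\[f_v=g_{v0}+g_{v1}-(d_v)_+,\qquad g_v=g_{v0}+g_{v1}-(d_v-1)_+,\]
so $g_v-f_v=\clip(d_v)=i_v$. By induction, $\min c=g_\varnothing=r(S)$. This is a minimum of affine functions of the costs, hence concave, and (a) follows.

\paragraph{Downward pass.}
For $h\in[0,1]$ let $F_v(h)\coloneqq\min(h+f_v,g_v)$. Then $\min c=F_\varnothing(1)$, or $1+F_\varnothing(0)$ if the root is observed. Let $w,\bar w$ be the children of $v$ and put $y=h+\xi_v-i_{\bar w}$. Using only $0\le g_w-f_w\le1$,
\begin{equation}\label{eq:down}
F_v(h)=g_{\bar w}+\min(y+f_w,\ g_w)=g_{\bar w}+\min(y,0)+F_w(\clip(y)).
\end{equation}
Iterating from the root to any node $u$ gives $\min c=B_u+F_u(h_u)$, where $B_u$ and $h_u$ do not depend on the subtree of $u$.

Take $u=t$. Adding $t$ to $S$ changes $F_t(h_t)$ from $0$ to $h_t$. Applying~\eqref{eq:min} to $S$ and to $S\cup\{t\}$ proves (b).

For (c), take $u=v$, and note that $f_w=g_w=0$. Imposing $v\notin U$ replaces both $f_v$ and $g_v$ by $g_{\bar w}$, and~\eqref{eq:down} remains valid above $v$. Therefore
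\[\min_{U\not\ni v}c(U)-\min_Uc(U)=g_{\bar w}-F_v(h_v)=(i_{\bar w}-h_v-\xi_v)_+ .\]
A derivation with the wrong symbol at $w$ either is not simple or contributes to some $\Sigma_U$ with $v\notin U$. By~\eqref{eq:low} and~\eqref{eq:up}, the posterior probability of all such derivations is $O_P(1)(V^{-1}+V^{h_v+\xi_v-i_{\bar w}})$. The second exponent is at least $-1$, which proves (c).\qed

\section{Details of the entropy calculation (Theorem~\ref{thm:ent})}
\label{app:ent}

Write $r_m(S)$ for $r(S)$ at $\xi_v\equiv m$, and let $\sigma^{(K)}(m)\coloneqq2^{-K}\E_S\,r_m(S)$ in the tree of depth $K$. This function is concave, and $\sigma_{V,K}\to\sigma^{(K)}(m)$ in probability at fixed $K$, by Sec.~\ref{sec:rec}.

\paragraph{Arbitrary depth.}
Cut the sentence into \emph{blocks} $B$, the leaf sets of the subtrees of height $K$. The blocks are independent given their roots, and each root has entropy at most $\ln V$. Hence
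\[\sum_B\big(H_\Q(X_{S\cap B})-\ln V\big)\le H_\Q(X_S)\le\sum_BH_\Q(X_{S\cap B}).\]
By Lemmas~\ref{lem:cost} and~\ref{lem:mix}, the law of every block is within total variation $\varepsilon$ of the depth-$K$ model, where $\varepsilon\to0$ in probability and does not depend on $L$ or $B$. The corresponding entropies differ by at most $\varepsilon2^K\ln V+\ln2$. Up to errors vanishing in probability, uniformly in $L\ge K$,
\[\sigma^{(K)}(m)-2^{-K}\le\sigma_{V,L}\le\sigma^{(K)}(m).\]
Taking $L$ fixed shows that $\sigma^{(K)}$ converges uniformly to a concave function $\sigma_\rho$. Taking $L\to\infty$ with $V$, and then $K\to\infty$, proves the convergence.

Let $\rho=1$. If $m\le1$, then $i_v=1$ everywhere and $r_m=1+(2^K-1)m$. If $m\ge1$, the sum in~\eqref{eq:r} vanishes. So $\sigma_1(m)=\min(m,1)$.

\paragraph{A pattern with a kink.}
Let $m_0=p/q\in(0,1]$ be in lowest terms and put $K_0=q+\lceil2/m_0\rceil$. In a tree of depth $K_0$, take an observed leaf $u_0$ and its successive ancestors $u_1,\dots,u_{K_0}$. Define
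\[e_k=\lfloor km_0\rfloor-\lfloor(k-1)m_0\rfloor\quad(1\le k\le q),\qquad e_k=0\quad(k>q).\]
In the subtree of the sibling of $u_{k-1}$, observe all the leaves if $e_k=1$ and none if $e_k=0$. Call this pattern $G$.

Let $m$ be close to $m_0$. The sibling of $u_{k-1}$ has $i=e_k$, and its subtree contributes an affine function of $m$ to~\eqref{eq:r}. (For $m_0=1$, the only observed sibling is a leaf.) Since $km_0$ is not an integer for $0<k<q$, induction gives
\[d_{u_k}=1+\lfloor km_0\rfloor-km\in(0,1)\quad(0<k<q),\qquad d_{u_q}=1+p-qm.\]
Above $u_q$, the message $i$ decreases by $m$ at each step until it vanishes, and nothing is added to the sum in~\eqref{eq:r}. Thus, near $m_0$,
\[r_m(G)=(\text{affine in }m)-(p-qm)_+,\qquad i_{u_{K_0}}=0.\]

\paragraph{No cancellation.}
In a tree of depth $K\ge K_0$, let $N_G$ be the number of height-$K_0$ blocks on which $S$ coincides with $G$. Let $S^-$ be $S$ with these blocks emptied. A copy of $G$ and an empty block send the same message upwards. For $m$ near $m_0$, Eq.~\eqref{eq:r} therefore gives
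\[r_m(S)=r_m(S^-)+N_G\,r_m(G).\]
For $0<\rho<1$, the density $\theta=2^{-K}\E_SN_G$ is positive and independent of $K$. Since $r_m(S^-)$ is concave, so is $\sigma_\rho(m)-\theta\,r_m(G)$ near $m_0$. The slope of $\sigma_\rho$ thus drops by at least $\theta q$ at $m_0$.\qed

\section{Details of the accuracy calculation (Theorems~\ref{thm:acc} and~\ref{thm:sparse})}
\label{app:acc}

\paragraph{Reduction to fixed depth.}
Let $A^+_{V,K}$ be the optimal accuracy at depth $K$ when the root is also given. In a deeper tree, one possible strategy applies the optimal depth-$K$ guesses inside each block of height $K$. Conversely, revealing the root of the block can only help, and it makes the earlier blocks irrelevant. In both cases the success rate is the average of a $[0,1]$-valued function of the block root. Under the assumptions of Theorem~\ref{thm:acc}, Lemmas~\ref{lem:cost} and~\ref{lem:mix} give
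\begin{equation}\label{eq:sandwich}
A_{V,K}-\varepsilon\le A_{V,L}\le A^+_{V,K}+\varepsilon\qquad\text{for all }L\ge K,
\end{equation}
with $\varepsilon\to0$ in probability.

\paragraph{The case $\beta\le\sqrt2$.}
At $\xi_v\equiv m\ge1$, Eq.~\eqref{eq:rec} shows that $h$ never decreases along a path. For a prefix context it equals $1$ after any step to a left child, whose sibling is unobserved. By continuity in the costs, $h_t\to1$ for every leaf but the last, even if the root is given. Theorem~\ref{thm:rec}(b) then shows that the conditional probability $\pi_t$ of the true token tends to zero. For any guess $\hat X_t$ based on the grammar and the context,
\begin{equation}\label{eq:guess}
\PP(\hat X_t=X_t,\ \pi_t\le\delta)\le\delta.
\end{equation}
So $\limsup_V\E A^+_{V,K}\le2^{-K}$, and~\eqref{eq:sandwich} proves part (a).

\paragraph{Which tokens are guessed.}
In parts (b) and (c), $\beta$ has a limit in $(\sqrt2,2)$. Fix the depth $K$. By Lemmas~\ref{lem:simple} and~\ref{lem:cost}, the costs are within total variation $o(1)$ of i.i.d.\ copies of $\xi$ conditioned to lie in $(0,1)$. For such costs a fully observed subtree has $i=1$. For all prefix contexts at once, Eq.~\eqref{eq:rec} then reads
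\begin{equation}\label{eq:prefix}
h_{v0}=\min(1,h_v+\xi_v),\qquad h_{v1}=(h_v+\xi_v-1)_+ .
\end{equation}
Each $h_v+\xi_v$ is an integer plus a sum of costs over a non-empty set of nodes. There are finitely many such sums, and each has non-degenerate Gaussian fluctuations on the scale $(\ln V)^{-1/2}$. With probability tending to one, none of them is within $(\ln V)^{-3/4}$ of an integer.

On this event, $h_t>0$ implies $h_t\ln V\ge(\ln V)^{1/4}$. Likewise, $h_t=0$ implies that $t=v1$ with $(h_v+\xi_v-1)\ln V\le-(\ln V)^{1/4}$. Parts (b) and (c) of Theorem~\ref{thm:rec} give $\pi_t-\mathbf 1\{h_t=0\}\to0$ in probability. The optimal guess is correct whenever $\pi_t>1/2$. Together with~\eqref{eq:guess}, this shows that the events $\{\hat X_t=X_t\}$ and $\{h_t=0\}$ differ by an event of probability $o(1)$.

The event $\{h_t=0\}$ depends only on the costs. By Lemma~\ref{lem:simple} for two derivations, $\PQ(h_t=0)$ has variance $O(1/V)$ over the grammar. Hence $A_{V,K}$ and $A^+_{V,K}$ equal, up to errors vanishing in probability, the expected fraction of leaves with $h_t=0$ in~\eqref{eq:prefix}, started from $h_\varnothing=1$ and $h_\varnothing=0$ respectively.

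\paragraph{Counting.}
Take the costs i.i.d.\ in $(0,1)$ as above, and put $y_v=1-h_v$ and $\zeta_v=1-\xi_v$. By~\eqref{eq:prefix}, the values of $y$ at the two children of $v$ are, in some order, the integer part and the fractional part of $y_v+\zeta_v$. Let $C_K$ and $C_K^+$ be the expected numbers of leaves with $y=1$ when $y_\varnothing=0$ and $y_\varnothing=1$ respectively.

A root with value $0$ has children with values $0$ and $\zeta_\varnothing$. A root with value $1$ has children with values $1$ and $\zeta_\varnothing$. Therefore
\[C^+_K-C_K=C^+_{K-1}-C_{K-1}=\dots=C_0^+-C_0=1.\]
Now start from $y_\varnothing=0$ and always move to the child carrying the fractional part. Each move depends only on the costs already met, so the variables $\zeta$ along this path are i.i.d. Let $Y_k$ be the sum of the first $k$ of them. The node reached after $k$ moves has value $Y_k-\lfloor Y_k\rfloor<1$. Its sibling has value $\lfloor Y_k\rfloor-\lfloor Y_{k-1}\rfloor\in\{0,1\}$, whose mean we call $s_k$. Summing over the subtrees of these siblings,
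\[C_K=\sum_{k=1}^K(C_{K-k}+s_k),\qquad\text{so}\qquad C_K=2C_{K-1}+s_K,\quad C_0=0.\]
Thus $2^{-K}C_K=\sum_{k\le K}2^{-k}s_k$. Both $2^{-K}C_K$ and $2^{-K}C^+_K$ lie within $2^{-K}$ of
\begin{equation}\label{eq:master}
\sum_{k\ge1}2^{-k}s_k=\sum_{k\ge1}2^{-k-1}\,\E\lfloor Y_k\rfloor=\sum_{1\le j<k}2^{-k-1}\,\PP(Y_k\ge j).
\end{equation}
Since $K$ is arbitrary in~\eqref{eq:sandwich}, the difference between $A_{V,L}$ and~\eqref{eq:master} tends to zero in probability.

\paragraph{The staircase.}
We pass to the limit in~\eqref{eq:master} by dominated convergence. For fixed irrational $\gamma$, $\PP(Y_k\ge j)\to\mathbf 1\{j/k<\gamma\}$. Summing over $k$ at fixed $j$ gives $2^{-\lceil j/\gamma\rceil}$. Summing instead over the multiples $(j,k)=(lp,lq)$ of a reduced fraction gives $1/(2^{q+1}-2)$. These are the two forms of Eq.~\eqref{eq:stair}.

For $\gamma=p/q+\lambda/\sqrt{\ln V}$, the terms with $j/k\ne p/q$ contribute $A(\beta_0^-)$. By Lemma~\ref{lem:cost}, $\sqrt{\ln V}\,(Y_{lq}-lp)$ converges in law to $\mathcal N(lq\lambda,\,lq\beta_0^2)$. This gives Eq.~\eqref{eq:window} and completes the proof of Theorem~\ref{thm:acc}.\qed

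\paragraph{Sparse phase.}
Fix $\beta>2$ and $L$. All costs tend to zero, so by~\eqref{eq:prefix} $h_v\to0$ for every word $v$ that contains a $1$. All but $L+1$ leaves have the form $t=w0^k$, where $w=v1$ and $v$ contains a $1$. For these, Theorem~\ref{thm:rec}(c) shows that $Z_w$ can be recovered from $X_{<t}$ with probability tending to one. Given $Z_w$ and the grammar, $X_t$ is independent of $X_{<t}$ and has law $T_0^k(Z_w,\cdot)$. The mean accuracy at $t$ is therefore
\[\E\max_bT_0^k(Z_w,b)+o(1).\]
For $k=0$ this tends to one. For $k\ge1$, reveal the rules on the path from the root to $w$. Then explore $k$ generations from $Z_w$, following the left children of the $R$ heaviest rules of each row. By exchangeability, at fixed $R$ all the symbols met are distinct with probability $1-o(1)$. Up to this error, the explored rows are independent copies of a row, and their ranked entries converge to~\eqref{eq:pd}.

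The maximum over $b$ differs from the largest explored product by at most the total weight of the unexplored paths. By the convergence in $\ell^1$, the mean of this weight vanishes as $V\to\infty$ and then $R\to\infty$. The accuracy at $t$ thus tends to $a_k(\beta)$. For $k<L$, a fraction $2^{-k-1}$ of the leaves end in $10^k$, and letting $L\to\infty$ gives the formula of Theorem~\ref{thm:sparse}.

Finally, use the same Poisson processes for all $\beta>2$. The products along paths of length $k$ are almost surely continuous in $\beta$ and sum to one. They are therefore continuous in $\ell^1$, and $a_k$ is continuous. The largest weight in~\eqref{eq:pd} tends to $1$ as $\beta\to\infty$. It tends to $0$ as $\beta\downarrow2$, because $\sum_l1/\Gamma_l=\infty$. The two limits follow from $a_1^k\le a_k\le a_1$.\qed

\end{document}
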